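# Tight Limits on Representative Random Selection for Certified Defenses Against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random selection defenses resist data poisoning by training base classifiers on small sub-datasets, which may represent the training set poorly. Chen et al. (2020) certify selection schemes whose likelihood ratio on unpoisoned sub-datasets lies between two constants $\pi_1\le\pi_2$. Their three examples all have $\pi_1=\pi_2$. This paper determines how representative the sub-datasets of any symmetric scheme in that framework can be. The bounds are tight up to logarithmic factors for every finite family of statistics and every value of $\pi_2/\pi_1$. If $\pi_1=\pi_2$, certifying radius $\rho$ on $n$ samples forces error $\Omega(\sqrt{\rho/n})$, so bagging is already near-optimal. As $\pi_2/\pi_1$ grows, the optimal error falls along a curve given by hereditary discrepancy, and can reach $\tilde O(\rho/n)$. The matching scheme only repeats some samples of an ordinary bag, and it nearly keeps the certificate of bagging.

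## 1 Introduction

A few poisoned training samples can change the prediction of a classifier. Random selection defenses limit this influence by voting over base classifiers trained on sub-datasets (Jia et al. 2021; Chen et al. 2020). Their certificates hold for every training algorithm. However, radius $\rho$ leaves each base classifier only about $n/\rho$ samples, and a uniform sample of this size misstates even the class proportions by about $\sqrt{\rho/n}$. Chen et al. report that imbalanced sub-datasets harm both accuracy and robustness.

Their framework allows much more than uniform sampling. A scheme may inspect the whole training set, provided that its likelihood ratios lie in an interval $[\pi_1,\pi_2]$. They do not determine what this freedom can achieve.

In this paper, we measure a sub-dataset by its *imbalance*, the largest error it makes on a given family of statistics. Our contributions are the following.

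- We prove a lower bound on the imbalance of every symmetric scheme in the framework, in terms of its radius and its *gap* $\ln(\pi_2/\pi_1)$.
- We construct *calibrated bagging*, which matches this bound up to logarithmic factors. For axis-parallel boxes and imbalance $\alpha$, it raises the radius from $O(\alpha^2n)$ to $\tilde\Omega(\alpha n)$.
- We show that gap zero still permits a gain for empirical risk minimization. A conditioned binomial selection keeps the binomial certificate and reduces the excess training error of the base classifiers quadratically.

## 2 Related Works

Jia et al. (2021) certified bagging, and Chen et al. (2020) added general conditions and binomial selection. Rose and Oprea (2026) recover the bagging certificate from an exact $f$-divergence analysis of subsampling. Levine and Feizi (2021), Wang et al. (2022) and Rezaei et al. (2023) obtain deterministic certificates from hashing and improved voting. None of these methods steers a sub-dataset toward the statistics of the training set. Discrepancy methods do so (Matoušek 1999), but give no poisoning certificate.

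The closest techniques come from differential privacy. Muthukrishnan and Nikolov (2012) derive lower bounds from partial colorings, and the last step of our lower bound is their argument. Nikolov et al. (2013) and Nikolov (2015) release statistics of small databases with near-optimal *average* error, losing factors logarithmic in the domain size. Nikolov et al. (2026) study online versions of these problems, and Fitzsimons (2026) treats pure privacy for worst-case families. Bassily et al. (2020) and Lowy et al. (2024) combine private and public samples. Our construction borrows this last viewpoint, with the bag as the public sample. It needs a bound on the *maximum* error under a pointwise ratio constraint on an arbitrary domain, which we prove directly.

Lower bounds for privacy with public samples do not cover selection schemes, because a scheme may use the data to decide which samples to expose. Section 4.3 shows that this adds power even at gap zero.

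## 3 Preliminaries

### Poisoning model

A training set $D$ is a list of $n$ labeled samples from a set $\mathcal Z$, with repetitions allowed. The attacker inserts, deletes or modifies at most $\rho$ samples and produces $D'$ of size $n'$. The unmodified samples form $\Omega$, so $|\Omega|\ge\max(n,n')-\rho$. Our lower bound uses only modifications.

### Random selection scheme

A scheme $\mu$ maps $D$ to a random multiset $S$ of its positions. We write $S\subset\Omega$ if $S$ uses only unmodified samples. All schemes are assumed *symmetric*: permuting $D$ permutes the law of $S$ in the same way.

### Certified radius

Let $p_1\ge p_2$ be the two largest class probabilities of a base classifier trained on $\mu(D)$, at a fixed test input. Theorem 1 of Chen et al. (2020) states that no class overtakes the top class on $D'$ if

$$\pi_1\Pr[\mu(D)=S]\le\Pr[\mu(D')=S]\le\pi_2\Pr[\mu(D)=S]\quad\text{for all }S\subset\Omega,\tag{1}$$

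$$\pi_1\big(p_1-\Pr[\mu(D)\not\subset\Omega]\big)\ge\pi_2p_2+\Pr[\mu(D')\not\subset\Omega].\tag{2}$$

For bagging with $n_s$ draws with replacement, this gives the certificate $p_1-p_2\ge\delta(\rho)$, where

$$\delta(\rho)=\max_{|n'-n|\le\rho}\ 1+\Big(\frac{n'}n\Big)^{n_s}-2\Big(\frac{\max(n,n')-\rho}{n}\Big)^{n_s}.$$

We say that $\mu$ has **radius $\rho$ and gap $\gamma$** if the following holds whenever $D'$ arises from $D\in\mathcal Z^n$ by at most $\rho$ modifications. There are constants $0<\pi_1\le\pi_2\le e^\gamma\pi_1$ that satisfy (1), and satisfy (2) for $(p_1,p_2)=(0.9,0.1)$. The three schemes of Chen et al. have gap $0$.

### Imbalance

Let $H$ be a family of $m$ statistics $h:\mathcal Z\to[-1,1]$. We assume that $H$ contains the constant $1$ and a nonconstant $\{0,1\}$-valued function, such as a class indicator. Write $D(h)$ and $S(h)$ for averages with multiplicity, with $S(h)=0$ for empty $S$.

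The **imbalance** of $S$ is $\max_{h\in H}|S(h)-D(h)|$. A scheme is **$\alpha$-balanced** if, for every $D\in\mathcal Z^n$, the imbalance is at most $\alpha$ with probability at least $0.98$. Equivalently, any prediction that is common to all sub-datasets of imbalance at most $\alpha$ receives at least $98\%$ of the vote.

The hereditary discrepancy of $H$ on $j$ samples is

$$\operatorname{hd}(j)=\sup_{t\le j,\ z_1,\dots,z_t\in\mathcal Z}\ \min_{\chi\in\{\pm1\}^t}\ \max_{h\in H}\Big|\sum_i\chi_ih(z_i)\Big|.$$

It is nondecreasing, and $\operatorname{hd}(1)=1$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## 4 Limits of the Framework

We address two problems.

1. How small can the imbalance be at a given radius and gap?
2. Which scheme attains it, and how much of the bagging certificate is lost?

Theorems 1 and 2 answer them. Their proofs are in the appendix.

**Theorem 1 (Lower bound).** *Let $48\le\rho\le n$ and $\gamma\ge0$, and put*

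$$k=\lfloor n/\rho\rfloor,\qquad J=\max\{1,\lceil\min(\gamma,1)^2k\rceil\}.$$

*Every $\alpha$-balanced scheme with radius $\rho$ and gap $\gamma$ satisfies*

$$\alpha\ge\frac{c}{\ln(2J)}\cdot\frac{\operatorname{hd}(J)}{\sqrt{Jk}}.$$

*In particular, gap $0$ forces $\alpha=\Omega(\sqrt{\rho/n})$.*

**Theorem 2 (Calibrated bagging).** *Let $2\le n_s\le n$ be even, $\theta\in[0,1]$, $\beta\in(0,1/2]$ and $J_s=\max\{1,\lceil\theta^2n_s\rceil\}$. There is a scheme that makes $n_s$ uniform draws with replacement, outputs each draw once or twice, and has the following properties for every $D\in\mathcal Z^n$.*

*(a) Under any $\rho<n$ insertions, deletions and modifications, (1) holds with*

$$\pi_1=(n/n')^{n_s}e^{-\theta n_s\rho/n},\qquad\pi_2=(n/n')^{n_s}e^{\theta n_s\rho/n}.$$

*Moreover, (2) holds whenever $p_1-p_2\ge(1+\theta)\delta(\rho)$.*

*(b) With probability at least $1-\beta$, the imbalance is at most*

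$$C\ln^{5/2}(mn/\beta)\cdot\frac{\operatorname{hd}(J_s)}{\sqrt{J_sn_s}}.$$

**Corollary 1.** *For $48\le\rho\le n/20$, the optimal imbalance at radius $\rho$ and gap $\gamma$ is $\operatorname{hd}(J)/\sqrt{Jk}$, up to factors polylogarithmic in $mn$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $n_s=2\lfloor k/20\rfloor$, $\theta=\min(\gamma,1)$ and $\beta=0.02$. The gap is $2\theta n_s\rho/n\le\gamma$. Since $n_s\rho/n\le0.1$, we have $\delta(\rho)\le1+e^{0.1}-1.8<0.4$, so the margin $0.8$ is certified. Finally, $k/20\le n_s\le k$ and $J/20\le J_s\le J$. ∎

### 4.1 A comparison on 3 families of statistics

Put $\varepsilon=\rho/n$. For $\gamma\le\sqrt\varepsilon$, the optimal imbalance is $\tilde\Theta(\sqrt\varepsilon)$ for every family. The table gives it for $\sqrt\varepsilon\le\gamma\le1$, omitting logarithmic factors. The geometric families live on the grid $\{1,\dots,n\}^d$ with $d$ fixed. The discrepancy bounds are classical (see Matoušek 1999).

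| Statistics | $\operatorname{hd}(j)$ | Optimal imbalance |
|---|---|---|
| Axis-parallel boxes | $1$ | $\varepsilon/\gamma$ |
| Halfspaces | $j^{1/2-1/(2d)}$ | $\varepsilon^{1/2+1/(2d)}\gamma^{-1/d}$ |
| $m$ binary features | $\sqrt{\min(j,m)}$ | $\min(\sqrt\varepsilon,\ \sqrt m\,\varepsilon/\gamma)$ |

**Comparison with previous works.** An $\alpha$-balanced scheme with $\pi_1=\pi_2$ has radius $O(1+\alpha^2n)$. This covers bagging, binomial selection, and any other scheme that weights sub-datasets by a fixed function of their content. With $\theta=0.1$, calibrated bagging needs a vote margin only $10\%$ larger than bagging with the same $n_s$. It reaches radius $\tilde\Omega(\alpha n)$ for boxes and $\tilde\Omega(\alpha^{2d/(d+1)}n)$ for halfspaces.

### 4.2 Selection algorithm

Set

$$\ell=\lceil\ln(C_1mn/\beta)\rceil,\qquad L=\sqrt{2\ell},\qquad\kappa=\frac{\theta n_s}{20L}.$$

These parameters are fixed in advance and are not recomputed after poisoning. Let $\operatorname{clip}$ denote truncation to $[-5L,5L]$. If $J_s=1$ or $n_s<32\ell$, we use ordinary bagging. Otherwise we use Algorithm 1.

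**Algorithm 1: Calibrated bagging**

1. Draw $z_1,\dots,z_{n_s}$ from $D$ with replacement. Call the two halves $A$ and $T$.
2. From $A$, compute a map $\phi$ from $\mathcal Z$ into a Euclidean unit ball and vectors $(U_h)_{h\in H}$, as in Lemma 1. Put $r_h=h-\langle U_h,\phi\rangle$.
3. Let $\mathcal C_T=\{g:|\langle g,\phi(z)\rangle|\le L\text{ for all }z\in T\}$. Draw $Y$ with density proportional to $e^{-V_D(y)}$, where
$$V_D(y)=\sup_{g\in\mathcal C_T}\Big[\langle g,y\rangle-\tfrac12\|g\|^2-\kappa\,D(\operatorname{clip}\langle g,\phi\rangle)\Big].$$
4. Estimate $D(h)$ by $\hat h=\langle U_h,Y\rangle/\kappa+T(r_h)$.
5. Choose the lexicographically first $w\in\{1,2\}^{n_s}$ that minimizes $\max_h|\sum_iw_ih(z_i)-\frac32n_s\hat h|$. Output $w_i$ copies of the $i$th draw.

Only step 3 looks outside the bag. It is an exponential mechanism (McSherry and Talwar 2007). Clipping bounds its likelihood ratios, and the constraint $g\in\mathcal C_T$ keeps clipping from distorting its typical output.

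### 4.3 What gap zero still allows

Theorem 1 concerns sub-datasets that reproduce every statistic. A risk minimizer needs less, and a scheme of gap zero can exploit this.

**Proposition 1.** *Let $\mathcal F$ be a nonempty class of binary classifiers of VC dimension $d$. Select each sample independently with probability $p=n_s/n<1$, conditioned on some member of $\mathcal F$ fitting the selection exactly. This scheme satisfies (1) with $\pi_1=\pi_2$, and the certificate of Chen et al. for binomial selection remains valid. With probability at least $1-\beta$, every member of $\mathcal F$ that fits the selection has error on $D$ within*

$$\frac{d\ln(n+1)+\ln(1/\beta)}{n_s}$$

*of the best error in $\mathcal F$.*

A learner given $n_s\ge d$ uniform draws has worst-case excess error $\Omega(\sqrt{d/n_s})$ for large $n$ (Anthony and Bartlett 1999). So a scheme of gap zero can reveal more than a uniform sample of the same size, although Theorem 1 shows that it cannot be substantially better balanced.

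The faster rate itself is known for stable learners built on the exponential mechanism (Dagan and Feldman 2020). The point here is that selection alone achieves it.

## 5 Conclusion

We have determined, up to logarithmic factors, the trade-off among radius, gap and imbalance in the framework of Chen et al. Beating the sampling rate requires $\pi_1<\pi_2$. Once that is allowed, changing the multiplicities in an ordinary bag is near-optimal. Our results are information-theoretic. We report no experiments and do not claim that steps 3 and 5 of Algorithm 1, or the conditioning in Proposition 1, can be carried out efficiently.

# Appendix

## A Proof of Theorem 1

Inequality (2) gives $0.9\pi_1\ge0.1\pi_2$, so we may assume $\gamma\le\ln9<2.2$. Together with (1), it also gives

$$\Pr[\mu(D')\not\subset\Omega]\le\pi_1\Pr[\mu(D)\subset\Omega]\le\Pr[\mu(D')\subset\Omega].$$

Hence, on every dataset, the selection avoids any given $\rho$ positions with probability at least $1/2$.

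**Hard datasets.** Put

$$B=\lfloor n/J\rfloor,\qquad s=\lfloor\sqrt{B\rho}/48\rfloor,\qquad N=\lfloor B/(4s)\rfloor,\qquad K=3B/\rho.$$

Then $B\ge\rho$, $s\ge1$, $N\ge B/(8s)$ and $K\le B/8$. From $B\ge n/(2J)$ and $n/\rho\le2k$ we get

$$\frac sn\ge\frac1{192\sqrt{Jk}},\qquad\gamma\lceil s/\rho\rceil\le\gamma+\frac{\gamma\sqrt{2k/J}}{48}\le2.3.\tag{3}$$

The grid points $j_u=\lceil B/4\rceil+us$, for $0\le u\le N$, lie in $[B/4,3B/4]$.

Fix $q\le J$ pairs of samples $(z_i,z_i')$. Our datasets have $q$ blocks of size $B$ and a fixed remainder. Block $i$ consists of $j_u$ copies of $z_i$ followed by $B-j_u$ copies of $z_i'$, where each block has its own *level* $u$.

**Adjacent levels are hard to distinguish.** Fix the levels of all blocks except block $i$. Let $G$ be the event that $S$ uses at most $K$ distinct positions of block $i$. If $G$ fails, a random $\rho$-subset of the block misses $S$ with probability at most $(1-K/B)^\rho\le e^{-3}$. Thus $\Pr[G]\ge1/2-e^{-3}\ge0.45$ at every level.

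The *type* $t$ of $S$ records its part outside block $i$, together with the two multisets of positive multiplicities that it places on the copies of $z_i$ and of $z_i'$ inside the block. Let $a$ and $a'$ be the sizes of these multisets. The type determines every $S(h)$. Let $\nu_u$ be the law of the type at level $u$, conditioned on $G$. By symmetry,

$$\nu_u(t)\propto c_t\binom{j_u}{a}\binom{B-j_u}{a'}Q_u(t).$$

Here $c_t$ is a counting factor independent of $u$, and $Q_u(t)$ is the probability of one particular sub-dataset of type $t$.

We can pass from level $u$ to level $u+1$ by $\lceil s/\rho\rceil$ attacks of size at most $\rho$. Each leaves at least $B/4\ge K$ copies of both $z_i$ and $z_i'$ unmodified, so every type in $G$ has a representative inside $\Omega$. By (1) and (3), the laws $\nu_u$ have a common support, on which

$$\ln\frac{\nu_{u+1}(t)}{\nu_u(t)}=\Delta_u(t)+e_u(t).$$

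The function $e_u$ takes values in an interval of length $2.3$, and $\Delta_u(t)=F_t(j_{u+1})-F_t(j_u)$ with

$$F_t(x)=\sum_{v=0}^{a-1}\ln(x-v)+\sum_{v=0}^{a'-1}\ln(B-x-v).$$

On $[B/4,3B/4]$ we have $|F_t'|\le8K/B$ and $|F_t''|\le64K/B^2$. Write $\mathbb E_u$ for expectation under $\nu_u$. Summation by parts gives

$$\begin{aligned}\sum_{u=0}^{N-1}(\mathbb E_{u+1}-\mathbb E_u)\Delta_u&=\mathbb E_N\Delta_{N-1}-\mathbb E_0\Delta_0-\sum_{u=1}^{N-1}\mathbb E_u(\Delta_u-\Delta_{u-1})\\&\le\frac{16Ks}B+\frac{64NKs^2}{B^2}\le\frac{192NKs^2}{B^2}\le\frac N4.\end{aligned}$$

Let $\tau_u$ be the total variation distance between $\nu_u$ and $\nu_{u+1}$. Pinsker's inequality, applied in both directions, gives

$$4\tau_u^2\le(\mathbb E_{u+1}-\mathbb E_u)(\Delta_u+e_u)\le(\mathbb E_{u+1}-\mathbb E_u)\Delta_u+2.3\,\tau_u.$$

The average $\bar\tau$ of the $\tau_u$ therefore satisfies $4\bar\tau^2\le1/4+2.3\bar\tau$, so $\bar\tau<0.7$.

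Now give each block $i$ the level $u_i+b_i$, where all $u_i\in\{0,\dots,N-1\}$ and $b_i\in\{0,1\}$ are independent and uniform. The unconditioned laws of the type at levels $u$ and $u+1$ share mass at least $0.45(1-\tau_u)$. Hence any decoder that sees all $u_i$ and all $S(h)$ misjudges each bit $b_i$ with probability at least

$$0.45\cdot0.3/2>0.06.\tag{4}$$

**From indistinguishability to discrepancy.** Put $\Theta=2\alpha n/s$. We claim that some $\chi\in\{-1,0,1\}^q$ with more than $q/50$ nonzero entries satisfies

$$\max_h\Big|\sum_i\chi_i\big(h(z_i)-h(z_i')\big)\Big|\le\Theta.\tag{5}$$

Suppose not. Let the decoder output any $\hat b$ whose dataset matches every $S(h)$ within $\alpha$, if there is one. With probability at least $0.98$, the true vector $b$ qualifies. Then $b-\hat b$ satisfies (5), so it has at most $q/50$ nonzero entries. The expected fraction of wrong bits is thus at most $0.04$, contradicting (4).

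Applying the claim to one pair separated by the $\{0,1\}$-valued statistic gives $\Theta\ge1$.

Finally, take any $J$ or fewer samples and pair them up, leaving at most one over. Give $z_i,z_i'$ the signs $\chi_i,-\chi_i$ whenever $\chi_i\ne0$, and repeat on the remaining pairs. After at most $1+50\ln J$ rounds every pair has signs. Therefore $\operatorname{hd}(J)\le(2+50\ln J)\Theta$, and (3) completes the proof. ∎

## B Proof of Theorem 2

### B.1 The certificate

For ordinary bagging, (1) is immediate. Consider Algorithm 1. The density in step 3 is normalizable because $\mathcal C_T$ contains the ball of radius $L$ and the clipped term is bounded.

The empirical distributions of $D$ and $D'$ are within total variation distance $\rho/n$. Fix an ordered bag inside $\Omega$ and the randomness of step 2. Then $|V_D-V_{D'}|\le10L\kappa\rho/n$ everywhere. So the two normalized densities of $Y$ agree within a factor $e^{20L\kappa\rho/n}=e^{\theta n_s\rho/n}$, and so do the two laws of $w$.

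The bag has probability $n^{-n_s}$ under $D$ and $(n')^{-n_s}$ under $D'$. Every draw appears in the output, so only bags inside $\Omega$ can produce $S\subset\Omega$. Summing over them proves (1).

Put $x=n_s\rho/n$ and $\omega=(|\Omega|/n)^{n_s}$. Inequality (2) becomes

$$e^{-\theta x}(p_1-1+\omega)\ge e^{\theta x}p_2+(n'/n)^{n_s}-\omega.$$

Since $\omega\le1$ and $p_1+p_2\le1$, this holds if $p_1-p_2\ge\delta(\rho)+e^{\theta x}-1$.

The term $n'=n$ shows $\delta(\rho)\ge2(1-e^{-x})$. We may assume $\delta(\rho)\le1$, so $e^x\le2$. Then

$$e^{\theta x}-1\le\theta(e^x-1)\le2\theta(1-e^{-x})\le\theta\delta(\rho).$$

This proves (a).

### B.2 Tools

If $J_s=1$, part (b) follows from Hoeffding's inequality. If $n_s<32\ell$, its bound exceeds $2$ for large $C$. Assume from now on that neither case applies, so $\theta^2n_s\ge J_s/2$.

"With high probability" means with failure probability $O(mn)e^{-\ell}$. We choose $C_1$ so that all failures total at most $\beta$.

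We use four published results. In the first two, $\operatorname{herdisc}(M)$ is the largest discrepancy of a set of columns of $M$.

- **Factorization** (Matoušek et al. 2020). A real matrix $M$ with $m\ge2$ rows can be written as $M_{hi}=\langle a_h,v_i\rangle$, with $\|v_i\|\le1$ and $\|a_h\|\le C_0\operatorname{herdisc}(M)\ln m$.
- **Rounding** (Lovász et al. 1986). For each $w\in[0,1]^t$ there is $w'\in\{0,1\}^t$ with $\|M(w-w')\|_\infty\le\operatorname{herdisc}(M)$.
- **Holevo's bound** (Holevo 1973). Let $\sigma,\sigma'\succeq0$ have trace one, let $e$ be a unit vector, and put $\operatorname{Ent}(\sigma)=-\operatorname{tr}\sigma\ln\sigma$. The Jensen–Shannon divergence of the Bernoulli laws with means $e^\top\sigma e$ and $e^\top\sigma'e$ is at most $\operatorname{Ent}(\frac{\sigma+\sigma'}2)-\frac12\operatorname{Ent}(\sigma)-\frac12\operatorname{Ent}(\sigma')$.
- **Matrix Chernoff** (Tropp 2012). If $X_i\succeq0$ are independent $r\times r$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=I$, then $\sum_iX_i\succeq I/2$ except with probability $re^{-1/(8R)}$.

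Taking $C_0\ge2$, put

$$\Gamma=C_0\operatorname{hd}(J_s)\ln m\ge1,\qquad\Lambda=\Gamma\ell^{3/2}\sqrt{n_s/J_s}.$$

It suffices to bound the imbalance by $O(\Lambda/n_s)$.

### B.3 Learning the feature map

**Lemma 1.** *From $A$ one can compute $\phi$, of dimension at most $2m\ell$, and vectors $U_h$ such that $\|\phi\|\le1$, $\|U_h\|\le2\Gamma\sqrt{2\ell}$ and $|r_h|\le3\Gamma$. With high probability, $D(r_h^2)=O(\Gamma^2\ell^2/J_s)$ for all $h$.*

*Proof.* We use a matrix entropy potential, as in Tsuda et al. (2005). Let $b=\min\{J_s,\lfloor n_s/(8\ell)\rfloor\}$, so that $b\ge J_s/(16\ell)$. We run $2\ell$ rounds, each with $b$ fresh training draws and $b$ fresh test draws from $A$. Initially every statistic is *active*.

Consider a round with $m'\ge1$ active statistics and training draws $z_1,\dots,z_b$. Put $a(z)=(h(z))_{h\text{ active}}/\sqrt{m'}$. For $0\le i\le b$, let $\sigma_i$ maximize $\operatorname{Ent}$ over

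$$\{\sigma\succeq0:\ \operatorname{tr}\sigma=1,\ \ a(z_j)a(z_j)^\top\preceq\Gamma^2\sigma\text{ for all }j\le i\}.$$

These sets are nested, convex and compact. They are also nonempty. Indeed, factorization gives $a(z_j)=Pv_j$ with $\|v_j\|\le1$ and $\operatorname{tr}PP^\top\le\Gamma^2$, and we can add a multiple of the identity to $PP^\top/\Gamma^2$.

Let $\mathcal E_i$ be the image of the unit ball under $\Gamma\sigma_i^{1/2}$. Suppose $a(z_i)\notin\mathcal E_{i-1}$, and let $e$ be the unit vector pointing to $a(z_i)$ from its projection onto $\mathcal E_{i-1}$. With $f=e^\top\sigma_ie$ and $f'=e^\top\sigma_{i-1}e$,

$$\operatorname{dist}(a(z_i),\mathcal E_{i-1})=\langle e,a(z_i)\rangle-\Gamma\sqrt{f'}\le\Gamma(\sqrt f-\sqrt{f'}).$$

Because $\mathrm{KL}(\nu\|\nu')\ge\sum(\sqrt\nu-\sqrt{\nu'})^2$, the Jensen–Shannon divergence of the two Bernoulli laws is at least $(\sqrt f-\sqrt{f'})^2/4$. The midpoint of $\sigma_{i-1}$ and $\sigma_i$ is feasible at time $i-1$. So Holevo's bound makes this divergence at most $(\operatorname{Ent}\sigma_{i-1}-\operatorname{Ent}\sigma_i)/2$. Summing over $i$ gives

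$$\sum_{i=1}^b\operatorname{dist}(a(z_i),\mathcal E_{i-1})^2\le2\Gamma^2\ln m.\tag{6}$$

Pick $i$ uniformly from $\{0,\dots,b-1\}$. Write the projection of $a(z)$ onto $\mathcal E_i$ as $\Gamma\sigma_i^{1/2}\psi(z)$ with $\|\psi(z)\|\le1$. Let $u_h$ be row $h$ of $\sqrt{m'}\,\Gamma\sigma_i^{1/2}$. We retire $h$ if

$$\|u_h\|\le2\Gamma\qquad\text{and}\qquad\sum_{z\text{ test}}\big(h(z)-\langle u_h,\psi(z)\rangle\big)^2\le8\Gamma^2\ln m.$$

Over the active statistics, $\|u_h\|^2$ averages to $\Gamma^2$, and the squared residual at $z$ averages to $\operatorname{dist}(a(z),\mathcal E_i)^2$. By (6) and independence, the test sum has expected average at most $2\Gamma^2\ln m$. By Markov's inequality, each condition fails for an expected fraction of at most $1/4$. Hence all statistics retire within $2\ell$ rounds, except with probability $m2^{-2\ell}$.

When $\|u_h\|\le2\Gamma$, the squared residual is at most $9\Gamma^2$. If its mean under $D$ exceeds $72\Gamma^2\ell/b$, the Chernoff bound shows that it passes the test with probability at most $e^{-\ell}$. So with high probability every retired residual has mean square $O(\Gamma^2\ell^2/J_s)$.

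Let $\phi$ be the concatenation of the maps $\psi$, divided by $\sqrt{2\ell}$. Let $U_h$ equal $\sqrt{2\ell}\,u_h$ in the block where $h$ retired and zero elsewhere. If $h$ never retired, take $U_h=0$. ∎

### B.4 Accuracy of the estimates

**Lemma 2.** *With high probability, $|\hat h-D(h)|=O(\Lambda/n_s)$ for all $h$.*

*Proof.* Condition on a successful outcome of Lemma 1, which is independent of $T$.

*A margin bound.* We use the perceptron covering argument (see Zhang 2002). For a signed sum $u$ of $t\ge1$ vectors $\phi(z)$ with $z\in D$, let $E_u=\{z:|\langle u,\phi(z)\rangle|>3\}$. There are at most $(2n)^t$ such sums. So, except with probability $\sum_{t\ge1}(2ne^{-\ell})^t\le4ne^{-\ell}$, every $E_u$ missed by $T$ has mass at most $2t\ell/n_s$ under $D$. Assume this event.

Let $v$ satisfy $|\langle v,\phi\rangle|\le2L$ on $T$, and let $\eta\ge L$. Start from $u=0$. While some $z\in D$ has $|\langle v-\eta u,\phi(z)\rangle|>\eta$, add $\phi(z)$ to $u$ with the sign of this inner product. Each step lowers $\|v-\eta u\|^2$ by at least $\eta^2$, so there are at most $\|v\|^2/\eta^2$ steps.

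The final set $E_u$ misses $T$ and contains every $z\in D$ with $|\langle v,\phi(z)\rangle|>4\eta$. (If no step occurs, it is empty.) These samples therefore have mass at most $2\ell\|v\|^2/(n_s\eta^2)$. Integrating over the threshold $4\eta$ gives

$$\kappa\,D\big((|\langle v,\phi\rangle|-4L)_+\big)\le\frac{8\kappa\ell}{n_sL}\|v\|^2\le\frac{\|v\|^2}5.\tag{7}$$

*Comparison with a smooth potential.* Put $\zeta=y-\kappa D(\phi)$. Define $\mathcal C_D\subset\mathcal C_T$ by imposing $|\langle g,\phi(z)\rangle|\le L$ for all $z\in D$, and let

$$W(\zeta)=\max_{g\in\mathcal C_D}\big[\langle g,\zeta\rangle-\tfrac12\|g\|^2\big].$$

No clipping occurs for $g\in\mathcal C_D$, so $V_D(y)\ge W(\zeta)$ everywhere.

We claim equality when $\zeta\in\mathcal C_D$. For $g\in\mathcal C_T$, the vector $v=g-\zeta$ satisfies the hypothesis of (7). So the expression defining $V_D$ is at most

$$\tfrac12\|\zeta\|^2-\tfrac12\|v\|^2+\kappa\,D\big((|\langle v,\phi\rangle|-4L)_+\big)\le\tfrac12\|\zeta\|^2=W(\zeta).$$

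*Concentration.* The gradient of $W$ is the projection $\Pi$ onto $\mathcal C_D$, which is $1$-Lipschitz. Thus $W(\zeta-u)\le W(\zeta)-\langle\Pi\zeta,u\rangle+\|u\|^2/2$. Since $\int e^{-W(\zeta-u)}d\zeta=\int e^{-W(\zeta)}d\zeta$, the law with density proportional to $e^{-W}$ satisfies

$$\mathbb E\,e^{\langle\Pi\zeta,u\rangle}\le e^{\|u\|^2/2}\quad\text{for all }u.$$

Call $\zeta$ *good* if $\zeta\in\mathcal C_D$ and $|\langle U_h,\zeta\rangle|\le L\|U_h\|$ for all $h$. If $\zeta\notin\mathcal C_D$, then $|\langle\Pi\zeta,\phi(z)\rangle|=L$ for some $z\in D$. Otherwise $\Pi\zeta=\zeta$. So under this law, $\zeta$ is good except with probability $2(n+m)e^{-\ell}$.

Replacing $e^{-W}$ by $e^{-V_D}$ preserves the unnormalized density on the good set and does not increase it elsewhere. The same failure bound therefore holds for $\zeta=Y-\kappa D(\phi)$. On the good event,

$$|\langle U_h,Y/\kappa-D(\phi)\rangle|\le\frac{L\|U_h\|}\kappa=O\Big(\frac{\Gamma\ell^{3/2}}{\theta n_s}\Big)=O(\Lambda/n_s).$$

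Finally, Bernstein's inequality and Lemma 1 give $|T(r_h)-D(r_h)|=O(\Lambda/n_s)$ for all $h$ with high probability. ∎

### B.5 Existence of good multiplicities

**Lemma 3.** *With high probability, some $w\in\{1,2\}^{n_s}$ satisfies $|\sum_iw_ih(z_i)-\frac32n_sD(h)|=O(\Lambda)$ for all $h$.*

*Proof.* We use a regularized form of calibration weighting (Deville and Särndal 1992). Lemma 1 succeeds with positive probability, so some deterministic $\phi$ and $(U_h)$ satisfy its conclusions for $D$. In this proof we use those, and they do not depend on the bag. Put $\lambda=81\ell$ and

$$\Sigma=\tfrac{n_s}2D(\phi\phi^\top),\qquad M=\lambda I+\sum_{z\in T}\phi(z)\phi(z)^\top,\qquad\xi=\sum_{z\in A}\big(\phi(z)-D(\phi)\big).$$

Apply matrix Chernoff to the matrices $\phi(z)\phi(z)^\top+(2\lambda/n_s)I$ for $z\in T$, multiplied on both sides by $(\Sigma+\lambda I)^{-1/2}$. Their norms are at most $1/\lambda+2/n_s\le1/(8\ell)$. Hence $\Sigma\preceq2M$ with high probability. The scalar Chernoff bound also gives $\sum_{z\in T}r_h(z)^2=O(\Lambda^2/\ell)$ for all $h$ with high probability. Fix such a $T$.

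For a fixed vector $v$, put $Q(v)=v^\top M^{-1}v$. Then $\langle v,M^{-1}\xi\rangle$ is a sum of independent centered terms. Their total variance is at most $2Q(v)$, and each is bounded by $2\sqrt{Q(v)/\lambda}$. By Bernstein's inequality, except with probability $2e^{-\ell}$,

$$|\langle v,M^{-1}\xi\rangle|\le3\sqrt{\ell\,Q(v)}.\tag{8}$$

For each draw $z_i$ in $T$, put $y_i=\langle\phi(z_i),M^{-1}\xi\rangle$. By (8), all $|y_i|\le1/3$ with high probability. Since $\sum_Ty_i\phi(z_i)=\xi-\lambda M^{-1}\xi$,

$$\sum_A\big(h(z_i)-D(h)\big)-\sum_Ty_ih(z_i)=\langle\lambda U_h,M^{-1}\xi\rangle+\sum_A\big(r_h(z_i)-D(r_h)\big)-\sum_Ty_ir_h(z_i).$$

With high probability, each term on the right is $O(\Lambda)$ for all $h$:

- For the first, use (8) with $Q(\lambda U_h)\le\lambda\|U_h\|^2$.
- For the second, use Bernstein's inequality.
- For the third, use (8) with $v=\sum_Tr_h(z_i)\phi(z_i)$, for which $Q(v)\le\sum_Tr_h(z_i)^2$.

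Exchange $A$ and $T$ to define the remaining $y_i$, and add the two bounds. The weights $\frac32(1-y_i)$ lie in $[1,2]$ and have error $O(\Lambda)$. Rounding them to $\{1,2\}$ adds at most $\operatorname{hd}(n_s)$.

To bound this last term, split any $n_s$ or fewer samples into groups of size at most $J_s$, sign each group optimally, and flip each group at random. Hoeffding's inequality gives

$$\operatorname{hd}(n_s)\le\operatorname{hd}(J_s)\sqrt{2\lceil n_s/J_s\rceil\ln(4m)}=O(\Lambda).\qquad∎$$

**Proof of (b).** By Lemmas 2 and 3, the minimizer in step 5 satisfies $|\sum_iw_ih(z_i)-\frac32n_sD(h)|=O(\Lambda)$ for all $h$. The statistic $h=1$ gives $|\sum_iw_i-\frac32n_s|=O(\Lambda)$. Dividing by $\sum_iw_i\ge n_s$ shows that the imbalance is $O(\Lambda/n_s)$. ∎

## C Proof of Proposition 1

Put $q=1-p$. Let $Z(D)$ be the sum of $(p/q)^{|S|}$ over the subsets $S$ of $D$ that some member of $\mathcal F$ fits. Each such $S$ is selected with probability $(p/q)^{|S|}/Z(D)$. So (1) holds with $\pi_1=\pi_2=Z(D)/Z(D')$.

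Let $r=n-|\Omega|$ and $r'=n'-|\Omega|$. A subset of a fitted set is fitted, so $Z(D)\le q^{-r}Z(\Omega)$ and $Z(D')\le q^{-r'}Z(\Omega)$.

For unconditioned binomial selection, (2) requires the margin $1-q^r(2-q^{-r'})$. If this margin is attained, then $q^{-r'}\le2$. In that case the margin that (2) requires for the conditioned scheme is

$$1-\frac{Z(\Omega)}{Z(D)}\Big(2-\frac{Z(D')}{Z(\Omega)}\Big)\le1-q^r(2-q^{-r'}).$$

Let $e^*$ be the least error on $D$ in $\mathcal F$. An unconditioned selection is fitted with probability at least $q^{ne^*}$. By Sauer's lemma, it is fitted by a classifier of error above $e^*+\alpha$ with probability at most $(n+1)^dq^{n(e^*+\alpha)}$. The conditional failure probability is therefore at most $(n+1)^de^{-n_s\alpha}$, which equals $\beta$ for the stated excess error. ∎
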